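\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}

\title{Real-Time Iteration to the End of a Shrinking Horizon\\
\large Minimax Regret with One Quadratic Program per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On a shrinking horizon, terminal equality constraints lose regularity, and the tracking theory of the real-time iteration stops before the task ends. This paper analyzes the iteration with an elastic terminal constraint centered at the planned multiplier. The setting is a smooth nonlinear plant with polyhedral control constraints and no active state constraints, a plan with a coercive second variation, and persistent disturbances of small size $\varepsilon$. One convex quadratic program per sample then suffices through the last sample, with no backup solver, no constraint qualification, and constants independent of the sampling interval $h$. If the initial problem is regular and the control constraints are uniformly strictly complementary, the worst-case regret in the exact penalty function is optimal among all causal controllers that stay near the plan, up to a factor $O(\log^2(1/\varepsilon))$ and terms of order $\varepsilon^2\log^2(1/\varepsilon)$. For an exactly sampled, smooth and controllable final arc the logarithms disappear. The optimal regret is then of order $\varepsilon^\theta+\varepsilon h^d$, up to $O(\varepsilon^2)$, with explicit exponents. When the disturbance acts in every terminal direction and the controllability index is $r\geq2$, one has $\theta=(2r-1)/(2r-2)$. An example shows that hard terminal constraints can be infeasible at a number of samples that grows without bound as $h\to0$.
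\end{abstract}

\section{Introduction}
Landing, docking and placing an object are tasks with a prescribed final state. Nonlinear model predictive control (NMPC) treats them on a shrinking horizon, and the real-time iteration (RTI) limits the work to one sequential quadratic programming (SQP) step per measurement~\cite{dbs}. As the horizon shrinks, the remaining controls lose their influence on the final state, while the disturbances continue. The problem therefore degenerates just when its terminal constraint is about to be tested.

Kungurtsev~\cite{kungurtsev} recently developed an active-set RTI for robotics, with a tracking theorem under uniform constraint qualifications and an assumed reliable backup solver. His experiments identify the end of the horizon as a main limitation. Every backup call in the nominal runs occurs in the last three samples of a horizon, and the drone with a perturbed plant needs the backup or a new plan at ten of eighteen samples. This raises two questions. Can one quadratic program (QP) per sample be enough until the end? How much better could any other controller do?

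This paper answers both questions for terminal equality and control constraints, near a plan with a coercive second variation. Performance is measured by \emph{regret}: the cost plus an exact penalty for the terminal error, minus the best value attainable with advance knowledge of the disturbance. Let $\varepsilon$ be a small bound on the disturbance and $h$ the sampling interval. There are three results.
\begin{enumerate}
\item An elastic RTI is well defined through the last sample. Its terminal error and regret are $O(\rho)$, where $\rho$ is computed from the controllability Gramians of the plan (Theorem~\ref{thm:upper}). No constraint qualification is needed, and the controller need not know $\varepsilon$ or the disturbance directions.
\item If the initial problem is regular and the control constraints are uniformly strictly complementary, every causal controller near the plan has worst-case regret at least $c\rho/\log^2(1/\varepsilon)-\varepsilon^2$ (Theorem~\ref{thm:universal}). This includes min--max controllers with unlimited computation.
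\item On an exactly sampled, smooth and controllable final arc, the two bounds agree up to constants and $O(\varepsilon^2)$ (Theorem~\ref{thm:law}). For disturbances in all terminal directions and controllability index $r\geq2$, the optimal regret has order
\[
\varepsilon^{(2r-1)/(2r-2)}+\varepsilon h .
\]
\end{enumerate}
The fractional power lies strictly between the first-order loss of open-loop control and the second-order loss of problems without terminal constraints. Faster sampling does not remove it.

Related work includes the contraction and loss-of-optimality estimates of Diehl, Bock and Schl\"oder~\cite{dbs}, which concern shrinking horizons under regularity bounds, and the tracking theory under strong regularity in~\cite{za,ztd}. Mesh-independent estimates for shrinking-horizon MPC without terminal constraints are given in~\cite{dkkvv}. Robust shrinking-horizon designs such as~\cite{schitz} reach a terminal set by solving each problem fully. The blow-up of feedback gains near a terminal constraint is classical~\cite{bh}, and near-optimal regret of MPC is known for unconstrained linear--quadratic problems~\cite{yu}. We know of no earlier minimax rate for nonlinear terminal control, nor of an RTI guarantee that survives this loss of regularity uniformly in $h$.

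\section{Background}
\paragraph{Elastic subproblems.}
Replacing a linearized constraint by an $\ell_1$ penalty is due to Fletcher~\cite{fletcher} and is common in MPC~\cite{km}. Centering the penalty at a multiplier estimate confines the new multiplier to a box around that estimate, as in~\cite{fs}. We use this device with a small fixed box. A small box keeps the Hessian close to its planned value. It also makes the nonsmooth part of the merit function too weak to reject a full step.

\paragraph{Rotated costs and fast controls.}
Adding the planned multiplier terms to the stage costs produces the rotated costs of economic MPC~\cite{dar}. They remove the first-order state terms from the analysis. The exponents come from the small-time behavior of the Gramian: a direction reached through $r$ integrations has Gramian of order $t^{2r-1}$ on an interval of length $t$~\cite{seidman}. The sampled form needed here is proved in Lemma~\ref{lem:gramian}.

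\section{Shrinking-Horizon Nonlinear Program}
\paragraph{Plant and plan.}
Fix a duration $T$ and let $h=T/N$. The time to go at node $j$ is $t_j=(N-j)h$. The plant is
\begin{equation}\label{eq:plant}
x_{j+1}=x_j+hf_j(x_j,u_j,w_j),\qquad x_0=0,\qquad |w_j|\leq\varepsilon,
\end{equation}
and the plan solves, for $w=0$,
\begin{equation}\label{eq:ocp}
\min\ J=h\sum_{j<N}\ell_j(x_j,u_j)+\ell_N(x_N)
\quad\text{subject to \eqref{eq:plant}},\quad \psi(x_N)=0,\quad u_j\in U_j .
\end{equation}
Here $\psi$ takes values in $\mathbb R^{n_\psi}$. Coordinates are centered so that the plan is $x=0$, $u=0$. Variables on manifolds are written in fixed charts along the plan. State constraints with a uniform positive margin along the plan play no role and are omitted.

Write $z=(x,u)$, $z_j=(x_j,u_j)$, $z_N=x_N$, and
\[
\|u\|^2=h\sum_j|u_j|^2,\qquad \|z\|=\max_j|x_j|+\|u\| .
\]
The shooting defects are $\D_j(z,w)=x_j+hf_j(z_j,w_j)-x_{j+1}$, with $\|\D\|_1=\sum_j|\D_j|$. Let $A_j,B_j,E_j$ be the derivatives of $f_j$ at zero with respect to $x,u,w$.

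\begin{assumption}[Smooth data and a coercive plan]\label{ass:plan}
The following hold with constants $M,\alpha>0$ and $\kappa\in[0,M]$ independent of $N$.
\begin{enumerate}
\item \textbf{Data.} Each $U_j$ is a convex polyhedron containing zero, $f_j(0)=0$ and $\psi(0)=0$. The functions $f_j,\ell_j,\psi$ are $C^3$ on the unit ball, with derivatives of orders one to three bounded by $M$.
\item \textbf{Stationarity.} There are multipliers $p_0^*,\ldots,p_N^*,\lambda^*$ of norm at most $M$ such that the rotated costs
\begin{align*}
L_j(x,u)&=\ell_j(x,u)-\ell_j(0)+p^*_{j+1}\cdot f_j(x,u,0)+h^{-1}(p^*_{j+1}-p^*_j)\cdot x,\\
L_N(x)&=\ell_N(x)-\ell_N(0)+\lambda^*\cdot\psi(x)-p_N^*\cdot x+\tfrac\kappa2|\psi(x)|^2
\end{align*}
satisfy $\nabla_xL_j(0)=0$ for $j\leq N$, and $g_j=\nabla_uL_j(0)$ satisfies $g_j\cdot u\geq0$ on $U_j$.
\item \textbf{Coercivity.} Let $L(z)=h\sum_{j<N}L_j(z_j)+L_N(x_N)$ and $Q(z)=L''(0)[z,z]$. Then $\nabla^2_{uu}L_j(0)\succeq\alpha I$, and $Q(z)\geq\alpha\|u\|^2$ whenever $x_0=0$ and $x_{j+1}=x_j+h(A_jx_j+B_ju_j)$.
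\end{enumerate}
\end{assumption}
In words, the plan is a KKT point with a coercive augmented second variation. The term with $\kappa$ allows negative curvature in directions that violate the linearized terminal constraint. Nothing is assumed about the ranks of the constraints.

\paragraph{Free controls and the terminal modulus.}
Fix subspaces $S_j$ of control directions such that
\begin{equation}\label{eq:free}
u\in U_j,\quad v\in S_j,\quad |u|,|v|\leq\alpha\quad\Longrightarrow\quad u+v\in U_j .
\end{equation}
The choice $S_j=\{0\}$ is always valid. For box constraints one takes the inputs that stay away from their bounds. Note that $g_j\perp S_j$. Let $\Pi_j$ be the orthogonal projector onto $S_j$, let $\Phi_j=(I+hA_{N-1})\cdots(I+hA_j)$ with $\Phi_N=I$, and put
\[
G_j=\psi'(0)\Phi_{j+1}B_j\Pi_j,\qquad F_j=\psi'(0)\Phi_{j+1}E_j,\qquad W_k=h\sum_{j=k}^{N-1}G_jG_j^\top .
\]
The Gramians $W_k$ decrease to $W_N=0$.

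\begin{definition}[Terminal modulus]
For $\varepsilon>0$, let $\rho$ be the smallest number $\rho\geq\varepsilon^2$ such that
\begin{equation}\label{eq:rho}
\varepsilon h\sum_{k=0}^{N-1}\bigl\|(W_{k+1}+\rho I)^{-1/2}F_k\bigr\|\leq\sqrt\rho .
\end{equation}
\end{definition}
The left side is nonincreasing in $\rho$ and is $O(\varepsilon/\sqrt\rho)$. Thus $\rho$ exists, and $\rho=O(\varepsilon)$ uniformly in $N$ for $\varepsilon\leq1$.

\paragraph{Regret.}
Fix an exact-penalty weight $\bar\nu$ with $|\lambda^*|_\infty+\alpha\leq\bar\nu\leq M$, enlarging $M$ if necessary. Along a solution of \eqref{eq:plant} set $J_{\rm pen}(u,w)=J+\bar\nu|\psi(x_N)|_1$. A control is \emph{admissible} if $u_j\in U_j$ and $|u_j|\leq\eta$ for all $j$. The radius $\eta>0$ is fixed in Theorem~\ref{thm:upper} and does not depend on $\varepsilon$ or $h$. Define
\[
\Reg(u,w)=J_{\rm pen}(u,w)-\inf_{u'\text{ admissible}}J_{\rm pen}(u',w).
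\]
A \emph{causal controller} chooses an admissible $u_k$ as any function of $w_0,\ldots,w_{k-1}$. The minimax regret $R_*$ is the infimum of $\sup_w\Reg$ over these controllers.

\section{Elastic Real-Time Iteration}\label{sec:algorithm}
The controller has one parameter $\nu>0$. It initially stores the plan with its multipliers and applies $u_0=0$. At each sample $k=1,\ldots,N-1$ it measures $\hat x_k$ and solves, at the stored trajectory,
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{\Delta,s}\quad&h\sum_{j=k}^{N-1}\bigl(\nabla\ell_j\cdot\Delta_j+\tfrac12\Delta_j^\top H_j\Delta_j\bigr)
+\nabla\ell_N\cdot\Delta x_N+\tfrac12\Delta x_N^\top H_N\Delta x_N\\
&\qquad+\lambda^*\cdot s+\nu|s|_1+\tfrac\kappa2|s|^2\\
\text{s.t.}\quad&\Delta x_k=\hat x_k-x_k,\qquad \psi(x_N)+\psi'(x_N)\Delta x_N=s,\\
&\Delta x_{j+1}=\Delta x_j+h\,\partial_zf_j(z_j,0)\Delta_j+\D_j(z,0),\quad u_j+\Delta u_j\in U_j\quad(k\leq j<N).
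\end{aligned}
\end{equation}
It takes the full step, stores the QP multipliers $(p,\lambda)$ of the dynamics and terminal rows, applies the new $u_k$, and drops the first interval. The Hessians
\[
H_j=\nabla^2_z\bigl(\ell_j+p_{j+1}\cdot f_j(\cdot,0)\bigr),\qquad H_N=\nabla^2(\ell_N+\lambda\cdot\psi)
\]
are evaluated either at the stored primal--dual point or, once and for all, at the plan. The second choice needs no online second derivatives. Setting $s=0$ in \eqref{eq:qp} gives the usual multiple-shooting RTI with a hard terminal constraint.

\section{Theory Through the Last Sample}
Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $T,M,\alpha$ and the dimensions. Put $\Gamma(u)=h\sum_jg_j\cdot u_j$, which is nonnegative for feasible controls.

\subsection{Growth and regret}
\begin{lemma}[Growth with defects]\label{lem:growth}
Let $x_0=0$ and $\D_j^{\rm lin}=x_j+h(A_jx_j+B_ju_j)-x_{j+1}$. Then
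\begin{equation}\label{eq:Qgrowth}
Q(z)\geq c\|z\|^2-C\|\D^{\rm lin}\|_1^2 .
\end{equation}
If also $\max_j|z_j|$ and $\varepsilon$ are below a constant $\eta_1>0$, then
\begin{equation}\label{eq:Lgrowth}
L(z)\geq\Gamma(u)+c\|z\|^2-C\bigl(\|\D(z,w)\|_1^2+\varepsilon^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $z^\circ$ solve the linearized dynamics with the same control. Gronwall's inequality gives $\|z^\circ\|\leq C\|u\|$ and $\|z-z^\circ\|\leq C\|\D^{\rm lin}\|_1$. The form $Q$ is bounded and $Q(z^\circ)\geq\alpha\|u\|^2$, so Young's inequality gives \eqref{eq:Qgrowth}. Taylor's theorem gives
\[
L(z)=\Gamma(u)+\tfrac12Q(z)+O(\eta_1\|z\|^2),\qquad
\|\D^{\rm lin}\|_1\leq\|\D(z,w)\|_1+C\varepsilon+C\eta_1\|z\| .
\]
For small $\eta_1$, \eqref{eq:Lgrowth} follows.
\end{proof}

For admissible controls and small $\eta,\varepsilon$, solutions of \eqref{eq:plant} satisfy $\|z\|\leq C(\|u\|+\varepsilon)$. Variation of constants then gives
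\begin{equation}\label{eq:endpoint}
\psi(x_N)=h\sum_j\bigl(\psi'(0)\Phi_{j+1}B_ju_j+F_jw_j\bigr)+O(\|u\|^2+\varepsilon^2).
\end{equation}
Define the loss $\E(u,w)=\|u\|^2+\Gamma(u)+|\psi(x_N)|$.

\begin{lemma}[Regret and loss]\label{lem:regret}
If $\eta$ and $\varepsilon/\eta$ are small, every admissible control satisfies $\Reg\leq C(\E+\varepsilon^2)$. If $W_0\succeq\alpha I$, it also satisfies $\E\leq C(\Reg+\varepsilon^2)$.
\end{lemma}
\begin{proof}
Telescoping the multiplier terms along \eqref{eq:plant} gives
\[
J+\lambda^*\cdot\psi+\tfrac\kappa2|\psi|^2=J(0)+L(z)+h\sum_jp^*_{j+1}\cdot\bigl(f_j(z_j,w_j)-f_j(z_j,0)\bigr).
\]
The last sum equals $h\sum_jp^*_{j+1}\cdot f_j(0,w_j)+O(\varepsilon\|z\|)$. Hence, for a function $J_0$ of $w$ alone,
\[
J_{\rm pen}-J_0(w)=L(z)+\bigl(\bar\nu|\psi|_1-\lambda^*\cdot\psi-\tfrac\kappa2|\psi|^2\bigr)+O(\varepsilon\|z\|).
\]
For small $\eta$ the bracket lies between $\alpha|\psi|/2$ and $C|\psi|$. By \eqref{eq:Lgrowth} and $L(z)\leq\Gamma(u)+C\|z\|^2$,
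\[
c\E-C\varepsilon^2\leq J_{\rm pen}-J_0(w)\leq C(\E+\varepsilon^2).
\]
This proves the first claim. For the second, take $u'_j=-G_j^\top W_0^{-1}h\sum_lF_lw_l$. This control lies in $S_j$ and is $O(\varepsilon)$, so it is admissible and $\Gamma(u')=0$. By \eqref{eq:endpoint}, $\E(u',w)\leq C\varepsilon^2$.
\end{proof}

\subsection{One QP per sample suffices}
\begin{theorem}[Elastic RTI through the last sample]\label{thm:upper}
Under Assumption~\ref{ass:plan} there are $\eta,\nu_0>0$ with the following property. For each $\nu\in(0,\nu_0]$ there are $\varepsilon_0,K>0$, independent of $N$, such that for all $\varepsilon\leq\varepsilon_0$ and all disturbances in \eqref{eq:plant}:
\begin{enumerate}
\item Each QP \eqref{eq:qp} is feasible and strongly convex on its feasible set, and the applied controls are admissible.
\item The closed loop satisfies
\begin{equation}\label{eq:main}
|\psi(x_N)|+\|u\|^2+\Reg(u,w)\leq K\rho .
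\end{equation}
\item If $W_k\succeq K\rho I$, then $s=0$ at sample $k$. The step then solves the QP with a hard terminal constraint.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z^k$ consist of the realized past and the trajectory stored after sample $k$, with $z^0=0$. Let $w^k=(w_0,\ldots,w_{k-1},0,\ldots,0)$. We add a formal step $k=N$, which has no free control and replaces $x_N$ by its measurement. Thus $z^N$ is the closed-loop trajectory. With a constant $\beta\geq1$ chosen in Step 2, set
\begin{align*}
V_k&=L(z^k)+\nu|\psi(x^k_N)|_1+\beta\nu\|\D(z^k,w^k)\|_1,\\
e_k&=\|z^k\|^2+\Gamma(u^k)+|\psi(x_N^k)|+\|\D(z^k,w^k)\|_1 .
\end{align*}
We prove by induction that $\max_j|z^k_j|\leq\eta$, that each stored multiplier is within $\eta$ of its planned value, and that $e_k\leq K_0\rho$. These statements hold for $k=0$.

The constants are chosen in this order: $\eta\leq\min\{\alpha,1\}$ small, $\nu_0$ small relative to $\eta$, $K_0\geq1$ large depending on $\nu$, and finally $\varepsilon_0$. The constants $c,C$ depend on none of these. Since $\rho=O(\varepsilon)$, we may take $K_0\rho$ as small as needed.

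Suppose the claims hold up to $k-1$. Write $z=z^{k-1}$ and $\delta=\|\D(z,w^{k-1})\|_1$.

\emph{Step 1: the model.} Extend steps by $\Delta_j=0$ for $j<k$. The measurement equation is then the linearized shooting equation with defect $\D_{k-1}(z,w^k)=\hat x_k-x_k$, and all earlier defects vanish. On the feasible set the terms in $p^*$ telescope to a constant. Up to a constant, the objective of \eqref{eq:qp} is therefore
\[
m(\Delta)=L(z)+L'(z)\Delta+\tfrac12H(\Delta)+\nu|\psi(x_N)+\psi'(x_N)\Delta x_N|_1 .
\]
The quadratic form $H$ has blocks $hH_j$ and $\widetilde H_N=H_N+\kappa\psi'(x_N)^\top\psi'(x_N)$. These differ from the blocks of $Q$ by $O(h\eta)$ and $O(\eta)$, respectively.

The QP is feasible, since $\Delta u=0$ is allowed. A difference $\zeta$ of feasible steps has $\|\D^{\rm lin}(\zeta)\|_1\leq C\eta\|\zeta\|$, so \eqref{eq:Qgrowth} gives $H(\zeta)\geq c\|\zeta\|^2$. Thus there is a unique solution $\Delta$, and
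\begin{equation}\label{eq:strong}
m(\Delta)\leq m(\Delta')-c\|\Delta-\Delta'\|^2\qquad\text{for every feasible }\Delta' .
\end{equation}
The same argument gives $H(\Delta)\geq c\|\Delta\|^2-C(\delta+h\varepsilon)^2$.

\emph{Step 2: a comparison step.} Put
\[
a_k=\varepsilon h\bigl(1+\|(W_k+\rho I)^{-1/2}F_{k-1}\|\bigr),\qquad b_k=\varepsilon h(|z_{k-1}|+\varepsilon).
\]
By \eqref{eq:rho}, $\sum_ka_k\leq(1+T)\sqrt\rho$. For a constant $\gamma\geq1$ define
\[
y=(W_k+\gamma\rho I)^{-1}hF_{k-1}w_{k-1},\qquad v_j=-G_j^\top y\quad(j\geq k).
\]
Then $\|v\|^2+\gamma\rho|y|^2\leq a_k^2$, so $|v_j|\leq C/\sqrt\gamma$. Fix $\gamma$ so that $|v_j|\leq\alpha$. Since $v_j\in S_j$, \eqref{eq:free} shows that the step $\Delta'$ with control part $v$ is feasible. It satisfies $\|\Delta'\|\leq C(\delta+a_k)$.

The new disturbance changes only one defect, by $hE_{k-1}w_{k-1}+O(b_k)$. Replacing the Jacobians at $z$ by those at zero causes a total error $O(\|z\|\|\Delta'\|)$. Hence
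\[
\psi'(x_N)\Delta'x_N=hF_{k-1}w_{k-1}-W_ky+O(\delta+b_k+\|z\|\|\Delta'\|).
\]
The first two terms sum to $\gamma\rho y$, of norm at most $C\sqrt\rho\,a_k$. Also $L'(z)\Delta'=O(\|z\|\|\Delta'\|)$, because $\Gamma(v)=0$. Using $a_k\leq C\sqrt\rho$, we obtain
\[
m(\Delta')+\|\Delta'\|^2\leq L(z)+\nu|\psi(x_N)|_1+\bigl(C_1\nu+C\|z\|+C\delta\bigr)\delta
+C\bigl[(\|z\|+\sqrt\rho)a_k+b_k\bigr]
\]
for a constant $C_1$. Take $\beta=C_1+1$. For small $K_0\rho$ we have $C\|z\|+C\delta\leq\nu$, and so
\begin{equation}\label{eq:compare}
m(\Delta')+\|\Delta'\|^2\leq V_{k-1}+C\bigl[\sqrt{K_0\rho}\,a_k+b_k\bigr].
\end{equation}

\emph{Step 3: size of the step.} The right side of \eqref{eq:compare} is at most $CK_0\rho$. On the other hand, Step 1 and Taylor's theorem give
\[
m(\Delta)\geq\Gamma(u+\Delta u)-C\|z\|^2-C\|z\|\|\Delta\|+c\|\Delta\|^2-C(\delta+h\varepsilon)^2 .
\]
Since $\Gamma(u+\Delta u)\geq0$, it follows that
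\begin{equation}\label{eq:omega}
\omega:=\|z\|+\|\Delta\|\leq C\sqrt{K_0\rho}\leq\nu .
\end{equation}

\emph{Step 4: pointwise bounds.} The new terminal multiplier is $\lambda^*+\kappa s+\mu$, where $\mu\in\nu\,\partial|s|_1$. The deviations $\pi_j=p_j-p_j^*$ of the new dynamics multipliers satisfy
\begin{equation}\label{eq:adjoint}
\begin{aligned}
\pi_N&=\nabla L_N(x_N)+\widetilde H_N\Delta x_N+\psi'(x_N)^\top\mu,\\
\pi_j&=(I+h\partial_xf_j(z_j,0))^\top\pi_{j+1}+h(\nabla L_j(z_j)+H_j\Delta_j)_x .
\end{aligned}
\end{equation}
We have $|s|\leq C\omega$ and $|\mu|_\infty\leq\nu$. By Gronwall's inequality, every multiplier is within $C\nu\leq\eta$ of its planned value.

Write $z^+=z+\Delta$. Optimality in the controls says that, for $j\geq k$,
\begin{equation}\label{eq:vi}
q_j:=(\nabla L_j(z_j)+H_j\Delta_j)_u+\partial_uf_j(z_j,0)^\top\pi_{j+1}
\end{equation}
satisfies $q_j\cdot(u'-u_j^+)\geq0$ for all $u'\in U_j$. Since $|z_j|\leq\eta$ and $|x_j^+|\leq\nu$,
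\[
q_j=g_j+\nabla^2_{uu}L_j(0)u_j^++O(\nu+\eta^2+\eta|u_j^+|).
\]
Taking $u'=0$ gives $\alpha|u_j^+|\leq C(\nu+\eta^2+\eta|u_j^+|)$. Thus $|z_j^+|\leq C(\nu+\eta^2)\leq\eta$.

\emph{Step 5: descent.} Both $z$ and $z^+=z^k$ lie pointwise in the ball of radius $\eta$. Taylor's theorem gives $\|\D(z^k,w^k)\|_1\leq C\|\Delta\|^2$ and
\[
V_k\leq m(\Delta)+C(\eta+\nu)\|\Delta\|^2 .
\]
Insert \eqref{eq:strong} and $\|\Delta\|^2\leq2\|\Delta-\Delta'\|^2+2\|\Delta'\|^2$. For small $\eta,\nu$ this gives $V_k\leq m(\Delta')+\|\Delta'\|^2$. By \eqref{eq:compare},
\begin{equation}\label{eq:increment}
V_k\leq V_{k-1}+C\bigl[\sqrt{K_0\rho}\,a_k+b_k\bigr].
\end{equation}

\emph{Step 6: summation.} The pairs appearing in $b_1,\ldots,b_k$ are realized entries of $z^{k-1}$. Therefore $\sum_{i\leq k}b_i\leq C\varepsilon(\|z^{k-1}\|+\varepsilon)$. Summing \eqref{eq:increment} from $V_0=0$ and using $\varepsilon^2\leq\rho$ gives
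\[
V_k\leq C\sqrt{K_0}\,\rho .
\]
The defect norm is at most $CK_0\rho$, so the squared defect in \eqref{eq:Lgrowth} is absorbed by half of the defect term in $V_k$. Hence $c\nu e_k\leq V_k+C\varepsilon^2$, and $e_k\leq C\sqrt{K_0}\rho/\nu$. Choosing $K_0\geq(C/\nu)^2$ closes the induction. The case $k=N$ and Lemma~\ref{lem:regret} prove the first two assertions.

For the third, \eqref{eq:free} implies $\Pi_jq_j=0$. By \eqref{eq:adjoint}, $\pi_{j+1}=\Phi_{j+1}^\top\psi'(0)^\top\mu+O(\omega)$. Substitution in \eqref{eq:vi} gives $|G_j^\top\mu|\leq C(\omega+|z_j|+|\Delta_j|)$, and hence
\[
\mu^\top W_k\mu\leq CK_0\rho .
\]
If $W_k\succeq K\rho I$ with $K>CK_0/\nu^2$, then $|\mu|<\nu$. A nonzero component $s_i$ would force $|\mu_i|=\nu$, so $s=0$.
\end{proof}

The proof never compares the multipliers of consecutive QPs and never inverts the Jacobian of the terminal constraint. The active set may therefore change at every sample, and the multipliers may be nonunique or jump.

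\subsection{Comparison with all causal controllers}
From here on, $\eta$ and $\nu$ are fixed as in Theorem~\ref{thm:upper}, and constants may depend on them. The lower bounds use uniform strict complementarity at a node $j$, in the form
\begin{equation}\label{eq:sc}
g_j\cdot u\geq\alpha\operatorname{dist}(u,S_j)\qquad\text{for all }u\in U_j\text{ with }|u|\leq\alpha .
\end{equation}
This is automatic if $S_j$ is the whole control space. Write $R=R_*+\varepsilon^2$.

\begin{lemma}[Two indistinguishable disturbances]\label{lem:lower}
Suppose that Assumption~\ref{ass:plan} holds, $W_0\succeq\alpha I$, and \eqref{eq:sc} holds for $j>k$. For small $\varepsilon$ and every $\xi\in\mathbb R^{n_\psi}$,
\begin{equation}\label{eq:lower}
\varepsilon h\sum_{l\geq k}|F_l^\top\xi|\leq C\sqrt{R\;\xi^\top(W_{k+1}+RI)\xi}.
\end{equation}
\end{lemma}
\begin{proof}
Take a causal controller with worst-case regret at most $R$. By Lemma~\ref{lem:regret}, its loss is always at most $CR$. Let $w_l^\pm=\pm\varepsilon F_l^\top\xi/|F_l^\top\xi|$ when $l\geq k$ and $F_l^\top\xi\neq0$, and let $w_l^\pm=0$ otherwise. The resulting controls $u^\pm$ agree at the nodes $0,\ldots,k$.

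Subtract the two instances of \eqref{eq:endpoint} and pair with $\xi$. The terminal errors and the remainders contribute $O(R|\xi|)$. So do the components of $u_j^\pm$ orthogonal to $S_j$ for $j>k$, since \eqref{eq:sc} bounds their weighted sum by $\Gamma(u^\pm)/\alpha$. Thus
\[
2\varepsilon h\sum_{l\geq k}|F_l^\top\xi|\leq\Bigl|h\sum_{j>k}\xi^\top G_j(u_j^+-u_j^-)\Bigr|+CR|\xi| .
\]
Cauchy--Schwarz and $\|u^\pm\|^2\leq CR$ give \eqref{eq:lower}.
\end{proof}

\begin{theorem}[Near-optimality for arbitrary time dependence]\label{thm:universal}
Suppose that Assumption~\ref{ass:plan} holds, $W_0\succeq\alpha I$, and \eqref{eq:sc} holds at all nodes. For small $\varepsilon$ and every $N$, the elastic RTI satisfies
\[
R_*\leq\sup_w\Reg\leq K\rho\leq C\log^2(1/\varepsilon)\,(R_*+\varepsilon^2).
\]
\end{theorem}
\begin{proof}
Only the last inequality remains to be proved. Put $X_k=W_{k+1}+RI$. Apply \eqref{eq:lower} to each column of $X_k^{-1/2}$ and add, to obtain
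\begin{equation}\label{eq:block}
\varepsilon h\sum_{l\geq k}\|X_k^{-1/2}F_l\|\leq C\sqrt R .
\end{equation}
Divide $0,\ldots,N-1$ into consecutive blocks. A block starting at $k$ continues as long as $X_l\succeq X_k/2$. By \eqref{eq:block}, the sum of $\varepsilon h\|X_l^{-1/2}F_l\|$ over one block is at most $C\sqrt R$.

The matrices $X_l$ decrease, so the determinant is at least halved between the starts of consecutive blocks. Since $RI\preceq X_l\preceq(C+R)I$ and $R\geq\varepsilon^2$, there are at most $C\log(1/\varepsilon)$ blocks. The left side of \eqref{eq:rho}, evaluated at $R$ or any larger number, is therefore at most $C\log(1/\varepsilon)\sqrt R$. Hence $\rho\leq C\log^2(1/\varepsilon)R$.
\end{proof}

In words, the controller predicts that all future disturbances vanish and takes only one SQP step. Optimizing over all feedback laws gains at most a logarithmic factor and terms of nearly second order. The Gramians of the shorter horizons may degenerate in any way.

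\subsection{The exact order on a smooth final arc}
\begin{assumption}[Smooth controllable final arc]\label{ass:arc}
There are $\bar t>0$ and $C^\infty$ matrix functions $G,F$ on $[0,\bar t]$, independent of $N$, with the following properties.
\begin{enumerate}
\item If $t_j\leq\bar t$, then \eqref{eq:sc} holds, and $G_j,F_j$ are the averages of $G,F$ over $[t_{j+1},t_j]$.
\item The spaces $\mathcal R_r=\sum_{i<r}\operatorname{range}G^{(i)}(0)$ fill $\mathbb R^{n_\psi}$ for some $r$. The least such $r$ is the controllability index $\bar r$.
\item Some derivative $F^{(i)}(0)$, $i\geq0$, is nonzero.
\end{enumerate}
\end{assumption}
The averaging condition holds when a smooth continuous-time plan is corrected by piecewise-constant inputs, the flow is sampled exactly, and $S_j$ is constant near the end. Then $G(t)$ and $F(t)$ are the responses of $\psi$ to impulses at time to go $t$. The second item is the rank condition of~\cite{sm}, applied to the output $\psi$.

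Let $P_r$ project orthogonally onto $\mathcal R_r\cap\mathcal R_{r-1}^\perp$, with $\mathcal R_0=\{0\}$. Define
\begin{equation}\label{eq:exponents}
\begin{gathered}
d_r=\inf\{i\geq1:P_rF^{(i-1)}(0)\neq0\},\qquad d=\min_rd_r,\\
\sigma=\min\Bigl\{\frac12,\ \min_r\frac{d_r}{2r-1}\Bigr\},\qquad \theta=\frac1{1-\sigma}\in(1,2],
\end{gathered}
\end{equation}
where $\inf\emptyset=\infty$. The control reaches the range of $P_r$ through $r$ integrations, and the disturbance reaches it through $d_r$. Thus $\theta<2$ exactly when the disturbance is faster than the control in some direction. In this subsection constants also depend on $G,F,\bar t$.

\begin{lemma}[Sampled Gramian]\label{lem:gramian}
Under Assumption~\ref{ass:arc} there is $C_0\geq1$ such that, for small $h$,
\[
W_k\succeq c\sum_rt_k^{2r-1}P_r\qquad\text{whenever }t_k\geq C_0h .
\]
\end{lemma}
\begin{proof}
Let $\Lambda_t=\sum_rt^{r-1}P_r$. Since $P_rG^{(i)}(0)=0$ for $i<r-1$, the functions $\zeta\mapsto\Lambda_t^{-1}G(t\zeta)$ converge in $C^1[0,1]$, as $t\to0$, to
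\[
\widehat G(\zeta)=\sum_r\frac{\zeta^{r-1}}{(r-1)!}P_rG^{(r-1)}(0).
\]
The matrix $P_rG^{(r-1)}(0)$ maps onto the range of $P_r$. So $\xi^\top\widehat G\equiv0$ implies $\xi=0$, and $\int_0^1\widehat G\widehat G^\top$ is positive definite.

For $t=t_k$, the matrix $t^{-1}\Lambda_t^{-1}W_k\Lambda_t^{-1}$ is the Gram matrix of the cell averages of $\Lambda_t^{-1}G(t\,\cdot)$ on a mesh of width $h/t$. It converges to $\int_0^1\widehat G\widehat G^\top$ as $t\to0$ and $h/t\to0$. This proves the claim when $t_k$ is below a fixed constant. Monotonicity of $W_k$ proves it for the remaining nodes.
\end{proof}

\begin{theorem}[Minimax law]\label{thm:law}
Under Assumptions~\ref{ass:plan} and~\ref{ass:arc}, for all small $\varepsilon$ and $h$,
\begin{equation}\label{eq:law}
R_*+\varepsilon^2\ \asymp\ \rho\ \asymp\ \varepsilon^\theta+\varepsilon h^d .
\end{equation}
The elastic RTI therefore has terminal error and regret $O(\varepsilon^\theta+\varepsilon h^d)$. If $\theta<2$, its worst-case regret is at most a constant times $R_*$.

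If $G_j,F_j$ agree with the averages in Assumption~\ref{ass:arc} only up to $O(h)$, then $R_*+\varepsilon^2\asymp\rho\asymp\varepsilon^\theta$ for small $\varepsilon$ and $h\leq\varepsilon^{\theta/2}$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives $R\leq C\rho$. It suffices to bound $\rho$ from above and $R$ from below.

\emph{Upper bound.} Evaluate the left side of \eqref{eq:rho} at a trial value $\varrho\in(0,1]$. The nodes with $t_k>\bar t$ have $W_{k+1}\succeq cI$ and contribute $O(\varepsilon)$. The boundedly many nodes with $t_{k+1}<C_0h$ contribute $O(\varepsilon h^d/\sqrt\varrho)$. By Lemma~\ref{lem:gramian}, the other nodes contribute at most
\[
C\varepsilon\sum_{r\leq\bar r}\int_0^{\bar t}\frac{t^{\min\{d_r,r\}-1}}{\sqrt{t^{2r-1}+\varrho}}\,dt .
\]
If $d_r\geq r$, the integral is bounded. If $d_r\leq r-1$, the substitution $t=\varrho^{1/(2r-1)}\zeta$ bounds it by $C\varrho^{d_r/(2r-1)-1/2}$. The whole left side is thus at most
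\[
C\bigl(\varepsilon\varrho^{\sigma-1/2}+\varepsilon h^d\varrho^{-1/2}\bigr).
\]
This is at most $\sqrt\varrho$ when $\varrho$ is a sufficiently large multiple of $\varepsilon^\theta+\varepsilon h^d$.

\emph{Lower bound.} Lemma~\ref{lem:gramian} gives $W_0\succeq cI$, so Lemma~\ref{lem:lower} applies on the final arc. For $k=N-1$ we have $W_N=0$ and $\|hF_{N-1}\|=\|\int_0^hF\|\geq ch^d$. Hence $R\geq c\varepsilon h^d$. If $\theta=2$, the proof is complete because $R\geq\varepsilon^2$.

Otherwise choose $r$ with $\sigma=d_r/(2r-1)$ and put $\tau=\varepsilon^{\theta/(2r-1)}$. Then
\[
\tau^{2r-1}=\varepsilon\tau^{d_r}=\varepsilon^\theta .
\]
If $\tau\leq h$, then $\varepsilon^\theta\leq\varepsilon h^d$, and we are done. If $\tau>h$, choose $k$ with $\tau/2\leq t_k\leq\tau$, and a unit vector $\xi$ in the range of $P_r$ with $F^{(d_r-1)}(0)^\top\xi\neq0$. Then
\[
\varepsilon h\sum_{l\geq k}|F_l^\top\xi|\geq\varepsilon\Bigl|\int_0^{t_k}F^\top\xi\Bigr|\geq c\varepsilon^\theta,
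\qquad
\xi^\top W_{k+1}\xi\leq\int_0^\tau|G^\top\xi|^2\leq C\varepsilon^\theta .
\]
Lemma~\ref{lem:lower} gives $\varepsilon^{2\theta}\leq CR(\varepsilon^\theta+R)$, so $R\geq c\varepsilon^\theta$.

\emph{Perturbed data.} An $O(h)$ change in the $G_j$ changes $(\xi^\top W_k\xi)^{1/2}$ by $O(h|\xi|)$. For $\varrho\geq\varepsilon^\theta\geq h^2$, the perturbed and unperturbed matrices $W_k+\varrho I$ are therefore comparable. An $O(h)$ change in the $F_j$ adds $O(\varepsilon h/\sqrt\varrho)$ to the left side of \eqref{eq:rho}. Since $\varepsilon h\leq\varepsilon^\theta$, the upper bound persists.

For the lower bound with $\theta<2$, we have $r\geq2$ and hence $\tau>h$. The two displayed estimates change by $O(\varepsilon h)=o(\varepsilon^\theta)$ and $O(h^2)=O(\varepsilon^\theta)$, respectively, so the same argument applies.
\end{proof}

\begin{corollary}[Disturbances in all terminal directions]\label{cor:full}
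Suppose that Assumptions~\ref{ass:plan} and~\ref{ass:arc} hold, $F(0)$ is onto, and $\bar r\geq2$. For small $\varepsilon$ and $h$, both $R_*$ and the worst-case regret of the elastic RTI have order
\[
\varepsilon^{(2\bar r-1)/(2\bar r-2)}+\varepsilon h .
\]
Its steps satisfy the hard linearized terminal constraint whenever $t_k\geq C(h+\varepsilon^{1/(2\bar r-2)})$.
\end{corollary}
\begin{proof}
Here $d=d_{\bar r}=1$ and $\sigma=1/(2\bar r-1)$, so Theorem~\ref{thm:law} gives the first claim. With $\tau=\varepsilon^{1/(2\bar r-2)}$ it also gives $\rho\leq C(h+\tau)^{2\bar r-1}$. Now apply Lemma~\ref{lem:gramian} and the third assertion of Theorem~\ref{thm:upper}.
\end{proof}

\section{Examples}
\subsection{Failure of hard terminal constraints}
The time to go in Corollary~\ref{cor:full} cannot be improved in general. For $r\geq2$, consider the exactly sampled system
\begin{equation}\label{eq:example}
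\dot x_1=u,\qquad \dot x_i=x_{i-1}\quad(1<i<r),\qquad \dot x_r=x_{r-1}+u^2+w,
\end{equation}
where subscripts now denote components. The cost is $\frac12\int u^2$, the control is unconstrained, and $x(0)=0$. The terminal constraint is $x(T)=0$. The zero plan satisfies both assumptions with $\bar r=r$ and $d=d_r=1$. Thus $\theta=(2r-1)/(2r-2)$, and the proof of Corollary~\ref{cor:full} applies.

\begin{proposition}[Infeasibility before the last samples]
Let $\tau=\varepsilon^{1/(2r-2)}$, with $h\leq\tau\leq T$. Consider any causal controller for \eqref{eq:example} that applies zero until it has seen a disturbance, with no bound on its inputs. There is a disturbance of size $\varepsilon$ for which the hard-constrained problem is infeasible at every sample with $t_k\leq\tau/3$.
\end{proposition}
\begin{proof}
Let $t$ be the time to go, put $\chi(t)=t^{r-1}/(r-1)!$, and define
\[
\varphi(t,x)=\sum_{i=1}^r\frac{t^{r-i}}{(r-i)!}\,x_i-\frac14\int_0^t\chi^2 .
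\]
Along any trajectory, the derivative of $\varphi$ in forward time is $(u+\chi/2)^2+w$. Choose a node with time to go $t'\in[\tau/2,\tau]$. Let $w=0$ before that node and $w=\varepsilon$ after it. At that node $x=0$, and so
\[
\varphi\geq-(t')^{2r-1}/12\geq-\varepsilon t'/12 .
\]
Thus $\varphi>0$ whenever $t<11t'/12$, which includes $t\leq\tau/3$. From such a state, $\varphi$ is nondecreasing along every undisturbed prediction. Every prediction therefore ends with $x_r(T)=\varphi(0,x(T))>0$.
\end{proof}
About $\tau/(3h)$ samples have no feasible point, so no backup solver can solve them. The elastic iteration passes through all of them with terminal error $O(\varepsilon\tau)$.

\subsection{Drone and arm}
Consider a drone whose inputs are the thrust and three body rates, with prescribed final position and velocity. Suppose that the planned final thrust is positive and has direction $n$. Thrust changes the velocity along $n$ through one integration. The rates change the lateral velocity through two integrations and the lateral position through three. In (position, velocity) coordinates,
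\[
\mathcal R_1=\{0\}\times\mathbb Rn,\qquad \mathcal R_2=\mathbb Rn\times\mathbb R^3,\qquad \mathcal R_3=\mathbb R^6 .
\]
Wind has $F(t)$ proportional to $(tI;I)$. A drift in the position equation, such as unknown motion of the goal, has $F(t)=(I;0)$.

For a fully actuated arm with prescribed final angles and rates, $\mathcal R_1$ consists of the rates and $\bar r=2$. If the plans satisfy Assumptions~\ref{ass:plan} and~\ref{ass:arc} with all inputs free near the end, \eqref{eq:exponents} gives the following values.
\begin{center}
\begin{tabular}{llll}
\toprule
System & Disturbance & Deciding pair $(r,d_r)$ & Order of $R_*+\varepsilon^2$\\
\midrule
Drone & wind force & $(2,1)$ & $\varepsilon^{3/2}+\varepsilon h$\\
Drone & position drift & $(3,1)$ & $\varepsilon^{5/4}+\varepsilon h$\\
Arm & torque error & none, since $d_r=r$ & $\varepsilon^{2}+\varepsilon h$\\
Arm & angle drift & $(2,1)$ & $\varepsilon^{3/2}+\varepsilon h$\\
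\bottomrule
\end{tabular}
\end{center}
These are simplified versions of the tasks in~\cite{kungurtsev}. The problems solved there also have active state constraints, and the drone has a shared free duration and no cost on its rate input. Those features are not covered by Assumption~\ref{ass:plan}.

\section{Conclusion}
Near a coercive plan, a small elastic terminal penalty carries the real-time iteration through the last sample, uniformly in the sampling interval. On a smooth controllable final arc, its regret has the optimal order, up to $O(\varepsilon^2)$, among causal controllers near the plan. That order is determined by the numbers of integrations through which the control and the disturbance reach the terminal constraint. Three limitations remain. The results are local, active state constraints are not treated, and the lower bounds concern cost and terminal error together. A controller may obtain a smaller terminal error alone by paying more cost.

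\end{document}
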